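# On the Accuracy of Coordinate Descent in γ-Convex Structured Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Zavriev's estimate for the coordinate descent method on a function uniformly close to a smooth strongly convex one. The proof examines a single iteration and needs no stability theory for a perturbed algorithm. It establishes the estimate for arbitrary objective functions in dimension at least two, and a better estimate for lower semicontinuous ones in every dimension. An example shows that in dimension one the original statement can fail without semicontinuity.

**Key words.** Coordinate descent method, direct search, global optimization, bounded perturbations.

## 1. Introduction

Let $F(\cdot)$ be a real function on the $k$-dimensional Euclidean space $E_k$, possibly with many local minima. We are concerned with the problem

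$$F(x)\to\inf_{x\in E_k}. \tag{1}$$

DEFINITION 1.1 (see [1]). Let $\gamma\ge0$. We call (1) *γ-convex structured* if $|F(x)-\phi(x)|\le\gamma$ on $E_k$ for some differentiable function $\phi(\cdot)$, the *skeleton*, which has an $L$-Lipschitz gradient and is strongly convex with parameter $l>0$. The last condition means that $\phi(x)-l\|x\|^2/2$ is convex. □

The coordinate descent method, recalled in Section 3, starts with a step $h_1$. It multiplies the step by $\theta\in(0,1)$ whenever no coordinate move lowers $F(\cdot)$. Set

$$F^*=\inf F,\qquad \phi^*=\inf\phi,\qquad K=\frac{kL}{l},\qquad A=\frac{K\gamma}{2}\Big(\theta+2+\frac1\theta\Big).$$

The main theorem of Zavriev [1, Theorem 5.1] asserts that if $h_1>2\sqrt{\gamma/L}$, then every limit point $\bar x$ of the method satisfies

$$F(\bar x)\le F^*+2\gamma\Big(k\,\frac Ll\Big(\frac{\sqrt\theta+1/\sqrt\theta}{2}\Big)^2+1\Big)=F^*+A+2\gamma. \tag{2}$$

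REMARK 1.2. No continuity of $F(\cdot)$ is assumed in [1], and in that generality (2) is false: Example 4.2 violates it with $k=1$, $L=l$. We prove (2) for every $F(\cdot)$ when $K\ge2$, which includes all $k\ge2$. In the remaining case $k=1$, $L<2l$, we prove (2) for lower semicontinuous $F(\cdot)$, and we prove it with an extra term of at most $\gamma$ for arbitrary $F(\cdot)$. □

In [1] the method is regarded as a perturbed algorithm for minimizing the skeleton. The trajectory is confined to a level set of $\phi(\cdot)$, the gradient is estimated at each of infinitely many unsuccessful iterations, and the best estimate is selected. This yields a stability theorem, which is then transferred to $F(\cdot)$. The chain consists of Lemmas 2.2, 4.3, 4.5, 4.7, 4.8, Corollary 4.4 and Theorem 4.9, most of them stated without proof. Each exchange of $\phi(\cdot)$ and $F(\cdot)$ costs $\gamma$. As a result, the chain gives (2) for lower semicontinuous $F(\cdot)$, but only $F^*+A+4\gamma$ in general.

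Our argument follows the values of $F(\cdot)$ itself and has two steps.

(i) If the step lies in a certain interval $[a,a/\theta]$ and no coordinate move lowers $F(\cdot)$, then the required accuracy has already been reached.

(ii) The step must eventually fall below $a$. The iteration at which this happens is of the kind described in (i).

The tools are classical. Gradient estimates at unsuccessful iterations appear in [1, Lemma 4.7] and [2, 3]. The lattice argument used for (ii) is standard in pattern search [3, 4], and inequality (4) below can be found in [5]. A short analysis of direct search with exact values and a sufficient decrease test is given in [6]. Bounded noise is treated in [7], with an acceptance test that uses the noise level. Both analyses concern algorithms different from the present one. The new point here is to keep the actual deviation $F(x)-\phi(x)$ at one point in the calculation. It enters twice, with opposite signs, and this removes the loss described above.

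Step (i) is carried out in Section 2 and step (ii) in Section 3. Section 4 contains two examples, which the proof does not use.

## 2. Accuracy at an Unsuccessful Iteration

For all $x,y\in E_k$ the skeleton satisfies

$$\frac l2\|y-x\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{3}$$

The left inequality says that the convex function $\phi-l\|\cdot\|^2/2$ lies above its tangent plane. The right one follows by integrating the gradient along a segment. Minimizing over $y$ the lower bound that (3) gives for $\phi(y)$, we get

$$\phi(x)\le\phi^*+\|\nabla\phi(x)\|^2/(2l). \tag{4}$$

Set $\rho=\gamma\max\{0,\,2-K\}$. By (3) we have $l\le L$, so $\rho\le\gamma$ always, and $\rho=0$ when $k\ge2$. Let $e_1,\dots,e_k$ be the coordinate vectors.

LEMMA 2.1. *Let $\gamma>0$, $a=2\sqrt{\theta\gamma/L}$ and $a\le h\le a/\theta$. If $F(x\pm he_i)\ge F(x)$ for all $i$ and both signs, then*

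$$F(x)\le F^*+A+\rho.$$

*Proof.* Put $g=\nabla\phi(x)$, $s=F(x)-\phi(x)+\gamma\in[0,2\gamma]$ and $r=Lh^2/(4\gamma)\in[\theta,1/\theta]$. By $F\le\phi+\gamma$ and (3),

$$0\le F(x\pm he_i)-F(x)\le\pm hg_i+Lh^2/2+2\gamma-s.$$

Hence $|g_i|\le Lh/2+(2\gamma-s)/h$. Squaring and using $(2\gamma-s)^2\le4\gamma^2$ gives

$$g_i^2/L\le\gamma(r+2+1/r)-s\le\gamma(\theta+2+1/\theta)-s.$$

Summing over $i$, we find $\|g\|^2/(2l)\le A-Ks/2$. By (4), therefore,

$$F(x)=\phi(x)-\gamma+s\le(\phi^*-\gamma)+A+(1-K/2)s\le F^*+A+\rho.\qquad\square$$

## 3. Global Optimization Properties of Coordinate Descent

The algorithm of [1, Section 5] can be described as follows.

CD ALGORITHM (CDA). Choose $x^1\in E_k$, $h_1>0$ and $\theta\in(0,1)$. Iteration $n$ starts from $y=x^n$ and treats $i=1,\dots,k$ in turn:

$$y\leftarrow\begin{cases}y+h_ne_i,&\text{if }F(y+h_ne_i)<F(y);\\ y-h_ne_i,&\text{otherwise, if }F(y-h_ne_i)<F(y);\\ y,&\text{otherwise.}\end{cases}$$

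The final $y$ is $x^{n+1}$. If $x^{n+1}\ne x^n$, then $h_{n+1}=h_n$. If $x^{n+1}=x^n$, then $h_{n+1}=\theta h_n$.

Thus each iteration either strictly lowers $F(\cdot)$ and keeps the step, or rejects all the points $x^n\pm h_ne_i$ and reduces the step.

THEOREM 3.1. *Suppose that* (1) *is γ-convex structured and $h_1>2\sqrt{\gamma/L}$. Let $\{x^n\}$ be a trajectory of CDA.*

(1) *The trajectory is bounded, and*

$$\lim_{n\to\infty}F(x^n)\le F^*+A+\rho. \tag{5}$$

(2) *Every limit point $\bar x$ satisfies $F(\bar x)\le F^*+A+\rho+2\gamma$. If $F(\cdot)$ is lower semicontinuous at $\bar x$, then $F(\bar x)\le F^*+A+\rho$.*

*In particular, Zavriev's estimate* (2) *holds whenever $K\ge2$ or $F(\cdot)$ is lower semicontinuous.*

*Proof.* The values $F(x^n)$ do not increase. Hence $\phi(x^n)\le F(x^1)+\gamma$, and the trajectory is bounded by (3).

Let $\gamma>0$, and take $a$ from Lemma 2.1, so that $0<a<h_1$. If the step never fell below $a$, it would eventually be a constant $h$. From then on the iterates would be pairwise distinct points of a translate of the lattice $h\mathbb Z^k$, contradicting boundedness. So there is an $N$ with

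$$h_N\ge a>h_{N+1}=\theta h_N.$$

Lemma 2.1 applies to $x^N$ and $h_N$, and (5) follows by monotonicity. If $\gamma=0$, apply this result with a small $\gamma'>0$ in place of $\gamma$ and let $\gamma'\to0$.

Finally, let $x^{n_j}\to\bar x$. By continuity of the skeleton,

$$F(\bar x)\le\phi(\bar x)+\gamma=\lim_j\phi(x^{n_j})+\gamma\le\lim_nF(x^n)+2\gamma.$$

Lower semicontinuity at $\bar x$ gives $F(\bar x)\le\lim_nF(x^n)$ instead. □

REMARK 3.2. For $\gamma>0$ the accuracy (5) is reached after finitely many iterations, at the latest when the step first falls below $2\sqrt{\theta\gamma/L}$. □

REMARK 3.3. Inequalities (3) and (4) also give the companion result [1, Theorem 3.2] on the finite-difference gradient method, by a known calculation (cf. [8]). Let $x^{n+1}=x^n-a_nv^n$, where $0<a_0\le a_n\le1/L$ and $v^n_i=(F(x^n+he_i)-F(x^n))/h$. By (3), $\|v^n-\nabla\phi(x^n)\|\le\varepsilon:=\sqrt k\,(Lh/2+2\gamma/h)$ and

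$$\phi(x^{n+1})\le\phi(x^n)-\frac{a_n}{2}\big(\|\nabla\phi(x^n)\|^2-\|v^n-\nabla\phi(x^n)\|^2\big).$$

By (4), the numbers $u_n=\phi(x^n)-\phi^*-\varepsilon^2/(2l)$ satisfy $u_{n+1}\le(1-a_nl)u_n$, so $\limsup u_n\le0$. Hence $F(\bar x)\le F^*+\varepsilon^2/(2l)+2\gamma$ at every limit point. □

## 4. Sharpness of the Estimates

The first example shows that (5) is attained for all $k\ge2$, $\gamma>0$ and $\theta\in(0,1)$.

EXAMPLE 4.1. Let $\phi(x)=L\|x\|^2/2$ and $l=L$. With $a$ as in Lemma 2.1 and $b=a/\theta$, take

$$h_1=b>2\sqrt{\gamma/L},\qquad x^1=\tfrac12(a+b)(1,\dots,1).$$

Put $F=\phi-\gamma$ at the points $0$ and $x^1$, and $F=\phi+\gamma$ elsewhere. Since $k\ge2$, no point $x^1\pm he_i$ is the origin. As $Lab/2=2\gamma$, for every $h>0$ we have

$$F(x^1\pm he_i)-F(x^1)=\frac L2(h\pm a)(h\pm b).$$

This is nonnegative for each of the steps $b,a,\theta a,\dots$. The trajectory therefore stays at $x^1$, where $F(x^1)-F^*=\phi(x^1)=A$. □

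The second example shows that the estimate (2) needs some additional hypothesis when $k=1$.

EXAMPLE 4.2. Let $k=1$, $\phi(x)=x^2$, $l=L=2$, $\gamma=8/5$, $\theta=1/2$, $x^1=1$ and $h_1=2$. Then $h_1>2\sqrt{\gamma/L}$ and $A=18/5$. Set

$$z_j=(23+4^{-j})/12,\qquad S=\{0,z_0,z_1,\dots\}.$$

Put $F=\phi-\gamma$ on $S$ and $F=\phi+\gamma$ elsewhere, so that $F^*=-\gamma$.

The first iteration rejects $3$ and $-1$. The second has step $1$ and moves to $z_0=2$, because $F(2)=12/5<13/5=F(1)$.

Suppose that the method is at $z_j$ and its step is a power of two in $[4^{-j-2},4^{-j}]$. Both trial points then lie in $[1,\infty)$, where $F\ge13/5>F(z_j)$ outside $S$. So only a point $z_m$ with $m>j$ can be accepted. The distances $z_j-z_m$ lie in $[4^{-j-2},\frac43\,4^{-j-2})$, and the only power of two among them is $z_j-z_{j+1}=4^{-j-2}$. The step is therefore halved until it equals $4^{-j-2}$, and then the method moves to $z_{j+1}$.

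By induction $x^n\to\bar x=23/12\notin S$, and

$$F(\bar x)-F^*=\frac{529}{144}+2\gamma>\frac{18}{5}+2\gamma=A+2\gamma.\qquad\square$$

REMARK 4.3. It is known that in direct search the value at the limit may differ from the limit of the values. An example with a jump in the opposite direction is given in [9]. □

## 5. Conclusion

The accuracy guaranteed for coordinate descent in a γ-convex structured problem is secured at one iteration, the one at which the step falls below $2\sqrt{\theta\gamma/L}$. For $k\ge2$ the objective value is then within $A$ of the global infimum, and Example 4.1 attains this bound. The additional $2\gamma$ in Zavriev's estimate is needed in these dimensions only to allow for an upward jump of $F(\cdot)$ at the limit point.
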